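# The Minimax Error Floor of Robust Federated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some devices in a federated system send corrupted updates and the others hold heterogeneous data, the estimation error cannot be driven to zero. We determine this error floor, up to universal constants, in the least-squares model for which Pillutla, Kakade and Harchaoui analyzed geometric-median aggregation (RFA). For corruption level $\rho<1/2$, condition number $\kappa$, and heterogeneity levels $\Omega_X$ and $\Omega_{Y|X}$, the minimax squared error is of order
$$\big(\rho^2+\kappa\min\{1,\ \Omega_X-1,\ \rho\,\Omega_X\}^2\big)\,\Omega_{Y|X}^2 .$$
It is attained by a polynomial-time algorithm that uses only secure averages and does not know $\rho$. The noise term of this algorithm also improves on that of RFA. The lower bound shows that the floor stated for RFA omits an unavoidable dependence on $\kappa$. Two variants complete the paper: one sends only vectors, and the other removes the dimension from the noise due to corruption.

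## 1 Introduction

In federated learning, a server trains a model by averaging the updates of many devices. One corrupted update can move an average arbitrarily far. Pillutla, Kakade and Harchaoui [1] therefore replaced the average with a geometric median, computed through secure averaging. Their main theorem concerns least squares. It states that the resulting algorithm, RFA, reaches a squared error of order $\Omega_X^2\Omega_{Y|X}^2/(1-2\theta)^2$ for any $\theta\in(\rho,1/2)$.

This floor stays positive as $\rho\to0$ and diverges as $\rho\to1/2$. The lower bound quoted in [1] is only $\rho^2\Omega_{Y|X}^2$. Later work obtained floors that vanish with $\rho$ by aggregating gradients. When the devices have different feature covariances, however, those guarantees can require $\rho=O(1/\kappa)$. We close the gap for every $\rho<1/2$.

**Contributions.** The paper rests on one idea:

> *Learn the average feature covariance robustly and clip gradients in the norm it defines. Together with a robust mean of the local models, this gives the smallest possible error floor.*

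(a) *Robust Aggregation.* We give an algorithm that attains the floor in the abstract with logarithmically many secure averages (Theorem 3). Its noise term decreases with the number of sampled devices.

(b) *Optimality.* We prove a matching lower bound for all algorithms, even under static data poisoning (Theorem 8). For $\Omega_X=3/2$, the floor is of order $\rho^2\kappa\,\Omega_{Y|X}^2$ for all $\rho<1/2$. On the same class, the guarantees based on gradient dissimilarity [5, 6] give $\rho\kappa^2\Omega_{Y|X}^2$, and only for $\rho=O(1/\kappa)$.

(c) *Algorithmic Implementation.* The basic algorithm averages $d\times d$ matrices. We obtain the same error with messages of length $d$ (Proposition 6). We also give a variant whose corruption noise has no polynomial dependence on $d$ (Proposition 7).

**Overview.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the algorithm and its analysis, and Section 5 proves the lower bound. The appendices contain the remaining proofs.

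## 2 Related Work

*Byzantine robustness under heterogeneity* is usually studied under the condition
$$\operatorname{avg}_i\|\nabla F_i-\nabla F\|^2\le G^2+B^2\|\nabla F\|^2.$$
Bucketing [3] and nearest-neighbor mixing [4] treat $B=0$. Allouah et al. [5] showed that the condition requires $\rho<1/(2+B^2)$, and that well below this threshold the excess loss is of order $\rho G^2/\mu$. Gaucher et al. [6] reach the same floor faster, by acceleration or with a trusted preconditioner. These results are optimal for their class, but Section 3.2 shows that they are loose for the model of [1]. Murata et al. [7] obtain a floor quadratic in $\rho$ when gradient differences are uniformly bounded. For least squares, that assumption forces equal covariances.

*Robust federated regression* was recently analyzed by Toso et al. [8]. They assume identity covariance on every honest device and obtain a floor linear in $\rho$ under mean-square heterogeneity. Robust Newton-type methods appear in [9, 10]. For identically distributed data, Zhu et al. [11] obtain squared error of order $(\rho+d/m)/\tau$, up to logarithms, from $m$ devices with $\tau$ samples each.

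*The minimizer of a sum* lies within $O(\sqrt\kappa)$ times the spread of the individual minimizers [12]. Convergence radii proportional to this spread are known for Byzantine-resilient methods [13]. Lemma 1 refines the former bound for quadratics. Liu et al. [14] relate the attainable error to how far the minimizer moves when devices are deleted, using exhaustive search. Our results evaluate the attainable error explicitly in the model of [1] and reach it efficiently.

*Techniques* that we borrow include clipping around an iterate [2] and bounded-influence regression in a self-standardized norm [15]. Our covariance screening resembles recursive private preconditioning [16]. The centering routine adapts Lai, Rao and Vempala [17], and Proposition 7 adapts spectral filtering [18].

## 3 Problem Setup: Federated Least Squares with Corruptions

We write $\|x\|_M^2=x^\top Mx$, and $\operatorname{clip}_\lambda$ for the projection onto the centered Euclidean ball of radius $\lambda$. The symbols $C$ and $\lesssim$ involve only universal constants.

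### 3.1 Setup and Review

We use the model of [1, Section 4.1]. Device $i\in[n]$ draws features $\phi\in\mathbb R^d$ with $\|\phi\|\le R$ and $H_i=\mathbb E[\phi\phi^\top]\succeq\mu I$. Its labels are $y=\phi^\top w_i^\star+\zeta$, with independent noise $\zeta\sim\mathcal N(0,\sigma^2)$. Its loss is $F_i(w)=\frac12\mathbb E(y-\phi^\top w)^2$. The target is the minimizer of $F=\frac1n\sum_iF_i$, namely
$$w^\star=H^{-1}\frac1n\sum_iH_iw_i^\star,\qquad H=\frac1n\sum_iH_i .$$
Set $\kappa=R^2/\mu$. Since $\operatorname{tr}H_i\le R^2$, we have $d\le\kappa$. Heterogeneity is measured by
$$\Omega_X=\max_i\lambda_{\max}(H^{-1/2}H_iH^{-1/2})\in[1,\kappa],\qquad \Omega_{Y|X}=\max_{i,j}\|w_i^\star-w_j^\star\|.$$
Let $\mathcal P(K,D)$ be the class of populations with $\Omega_X\le K$ and $\Omega_{Y|X}\le D$. We assume $1\le K\le\kappa$ and $D+\sigma>0$, and put
$$h=\min\{1,K-1\},\qquad \Phi=\rho^2+\kappa\min\{h,\rho K\}^2 .$$

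Theorem 4 of [1] considers $T$ rounds of RFA with $m$ devices, $\tau$ local steps and median tolerance $\epsilon$. It states the error bound
$$\frac{\|w^{(0)}-w^\star\|^2}{2^T}+\frac{C}{(1-2\theta)^2}\Big(\frac{d\sigma^2}{\mu\tau}+\frac{\epsilon^2}{m^2}+\Omega_X^2\Omega_{Y|X}^2\Big).\tag{1}$$
Doubling $\tau$ in each round makes the noise term decay geometrically. The last term is the floor.

### 3.2 Corruption Model and the Cost of Heterogeneity

A fixed, unknown set of at most $\rho n$ devices is corrupted. Each sampled device computes a report from its data. A corrupted device may replace its report arbitrarily, with knowledge of all the data. As in [1], it then follows the aggregation protocol.

The server has a *secure average oracle*. It broadcasts a query, each device computes a message from the query and its report, and the server receives the average message.

**The Distance Between Local and Global Optima.** Let $\bar w=\frac1n\sum_iw_i^\star$ and $y_i=w_i^\star-\bar w$, so that $\|y_i\|\le D$.

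**Lemma 1.** *Every population in $\mathcal P(K,D)$ satisfies $\|w^\star-\bar w\|_H\le hRD$. Hence $\|w^\star-\bar w\|\le h\sqrt\kappa D$.*

*Proof.* Let $M_i\succeq0$ have average $tH$. By Cauchy–Schwarz, for every $u$,
$$\frac1n\sum_iu^\top M_iy_i\le\sqrt t\,\|u\|_H\Big(\frac{D^2}n\sum_i\operatorname{tr}M_i\Big)^{1/2}\le tRD\|u\|_H .$$
Thus $\|\frac1n\sum_iM_iy_i\|_{H^{-1}}\le tRD$. Since $\sum_iy_i=0$,
$$H(w^\star-\bar w)=\frac1n\sum_iH_iy_i=-\frac1n\sum_i(KH-H_i)y_i .$$
Apply the bound to these two sums, with $t=1$ and $t=K-1$ respectively. ∎

The proof of (1) uses $\|w^\star-w_i^\star\|\le\Omega_X\Omega_{Y|X}$. That step bounds the operator norm of $H^{-1}H_j$ by its largest eigenvalue, which can fail when the matrices do not commute. Using Lemma 1 at that step replaces the last term of (1) by $(1+\kappa h^2)D^2$.

**Example.** Take $d=2$, $\mu=1$ and $\Lambda=\kappa/8\ge1$. Split the devices equally between two types,
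$$H_\pm=\begin{pmatrix}2&\pm\sqrt\Lambda\\ \pm\sqrt\Lambda&2\Lambda\end{pmatrix},\qquad w_\pm^\star=\pm\frac D2e_2 .\tag{2}$$
Then $H=M:=\operatorname{diag}(2,2\Lambda)$ and $\frac12M\preceq H_\pm\preceq\frac32M$. So $\Omega_X=3/2$, and $w^\star=\frac14\sqrt\Lambda De_1$. Every weighted average of the local optima, including their geometric median, has squared error at least $\kappa D^2/128$. This happens without any corruption.

In the same example, the gradients at $w^\star$ force $G\ge\frac34\Lambda D$. Letting $w\to\infty$ along $e_1$ forces $B^2\ge\Lambda/4$. The guarantees of [5, 6] therefore need $\rho=O(1/\kappa)$, and their distance bound $\rho G^2/\mu^2$ is at least of order $\rho\kappa^2D^2$.

**The Need for Side Information.** Suppose an algorithm converges to $w^\star$ on every uncorrupted population. A single poisoned device can then move its output arbitrarily far, by imitating a device with a distant optimum. A floor that is finite for $\rho>0$ and zero for $\rho=0$ therefore requires some prior information. Our algorithm is given $R,\mu,\sigma$ and the upper bounds $K,D$. It is not given $\rho$.

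## 4 Preconditioned Robust Aggregation and the PRA Algorithm

Fix a number of draws $m$, a local sample size $\tau$ and $\delta\in(0,1)$. Define
$$\ell=\log\frac{20\kappa m}\delta,\qquad T=\lceil\log_2(2\kappa m)\rceil,\qquad s^2=\frac{3\sigma^2(d+\ell)}\tau,\qquad r=D+s\sqrt{2/\mu},$$
$$b=RD+s/\sqrt K,\qquad E=100Rr,\qquad \lambda_t=2K(3b+2^{-t}E).$$

**Algorithm 1 (PRA).**

1. *Reports.* Draw devices $i_1,\dots,i_m$ uniformly with replacement. Draw $j$ uses $\tau$ fresh samples to compute $A_j=\frac1\tau\sum\phi\phi^\top$ and a least-squares solution $a_j$. Its report $(\tilde A_j,\tilde a_j)$ equals $(A_j,a_j)$ unless the device is corrupted.
2. *Center.* Apply Proposition 2 below to the $\tilde a_j$ to get $c'$. Let $c$ be the mean of those $\tilde a_j$ within $12r$ of $c'$.
3. *Metric.* Set $P_0=R^2I$. For $t<T$, let
$$P_{t+1}=\frac1m\sum_j\tilde A_j\,\mathbf 1\{0\preceq\tilde A_j\preceq2KP_t\}.$$
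Set $P=P_T$. If $P$ is singular, set $w_T=c$ and go to line 5.
4. *Descent.* Set $w_0=c$. For $t<T$, let
$$w_{t+1}=w_t+P^{-1/2}\,\frac1m\sum_j\operatorname{clip}_{\lambda_t}\!\big(P^{-1/2}\tilde A_j(\tilde a_j-w_t)\big).$$
5. *Output.* Return $\hat w=c+\operatorname{clip}_{h\sqrt\kappa D}(w_T-c)$.

The point $c$ estimates $\bar w$. It is good enough when the covariances are nearly equal or the corruption is heavy. The point $w_T$ estimates $w^\star$ and is accurate when $\rho K$ is small. Line 5 combines the two guarantees without knowing $\rho$.

**Centering with Secure Averages.** Line 2 uses the following routine, whose error does not grow as the majority narrows. The proof is in Appendix A.

**Proposition 2.** *Suppose more than half of $x_1,\dots,x_m\in\mathbb R^d$ lie within a known distance $r$ of an unknown point $o$. From any starting point $v$, one can find a point within $11r$ of $o$ using $O(\log(2d)+\log(2+\|v-o\|/r))$ secure averages of messages of length $O(d^2)$.*

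### 4.1 Convergence Analysis of PRA

**Theorem 3.** *Let the population belong to $\mathcal P(K,D)$ and let $\rho<1/2$. Suppose*
$$m\ge\frac{\ell}{2(1/2-\rho)^2},\qquad \tau\ge12\kappa\ell .$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\begin{aligned}\|\hat w-w^\star\|^2\le{}&C\Big(\rho^2+\frac\ell m+\kappa\min\Big\{h^2,\ \rho^2K^2+\frac{K\ell}m\Big\}\Big)D^2\\&+C\Big(\min\{\rho,\rho^2K\}+\frac\ell m\Big)\frac{(d+\ell)\sigma^2}{\mu\tau}.\end{aligned}\tag{3}$$
*As $m\to\infty$ and $\tau/\ell\to\infty$, the right side tends to $C\Phi D^2$.*

The conditions on $m$ and $\tau$ match those of [1] up to constants and logarithms. The first term of (3) is always $O((1+\kappa h^2)D^2)$, the corrected floor of RFA. Unlike that floor, it vanishes as $\rho\to0$ and $m\to\infty$. The second term is the noise term of (1), with $d+\ell$ in place of $d$, multiplied by at most $\rho+\ell/m$. The factor $(1-2\theta)^{-2}$ and the tolerance $\epsilon$ do not appear.

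**Remark 4.** The proof also covers two other conventions.

(i) The assumptions and the target may refer to the honest devices only, as in [3–8]. In that case, assign each corrupted draw the clean report of an independent, uniformly chosen honest device.

(ii) If few devices are available per round, each average defining $c$, $P_t$ or $w_t$ may use its own $m$ draws, accumulated over several rounds. Computing $c'$ needs only one cohort with an honest majority. A union bound multiplies $\delta$ by $2T+2$.

We use the following concentration result, proved in Appendix B. Put $\bar\rho=2\rho+\ell/m$ and $\gamma=\sqrt{3K\ell/m}$. Let $\bar a$ and $\bar A$ be the averages of the clean $a_j$ and $A_j$ over all $m$ draws.

**Lemma 5.** *Under the hypotheses of Theorem 3, the following hold together with probability at least $1-\delta$.*

*(a) The number of corrupted draws is less than $m/2$ and at most $\bar\rho m$.*

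*(b) For all $j$, $\frac12H_{i_j}\preceq A_j\preceq\frac32H_{i_j}$ and $\|a_j-w_{i_j}^\star\|_{A_j}\le s$.*

*(c) $\|\bar a-\bar w\|\le r\sqrt{2\ell/m}$.*

*(d) If $\gamma\le1$, then $(1-3\gamma)H\preceq\bar A\preceq(1+3\gamma)H$, and for all $w$,*
$$\Big\|\frac1m\sum_jA_j(a_j-w)-H(w^\star-w)\Big\|_{H^{-1}}\le6\gamma RD+\frac{2s}{\sqrt m}+3\gamma\|w-w^\star\|_H .$$

*Proof of Theorem 3.* We work on the event of Lemma 5.

**The center.** By (b), every clean $a_j$ is within $r$ of $\bar w$. So $\|c'-\bar w\|\le11r$ by (a) and Proposition 2. The set $S$ kept in line 2 contains all honest draws, and each kept point is within $23r$ of $\bar w$. In particular $\|c-\bar w\|\le23r$.

The sum $\sum_{j\in S}(\tilde a_j-\bar w)$ differs from $m(\bar a-\bar w)$ by at most $24\bar\rho mr$. Since $|S|>m/2$ and $\ell\le m$, part (c) gives
$$\|c-\bar w\|^2\lesssim(\rho^2+\ell/m)\,r^2 .\tag{4}$$
By Lemma 1, $w^\star=\bar w+\operatorname{clip}_{h\sqrt\kappa D}(w^\star-\bar w)$. Clipping is bounded and 1-Lipschitz, so
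$$\|\hat w-w^\star\|\le2\|c-\bar w\|+\min\{2h\sqrt\kappa D,\ \|w_T-w^\star\|\}.\tag{5}$$

If $K\bar\rho>10^{-4}$, then $\rho^2K^2+K\ell/m$ exceeds a positive universal constant. In that case (4) and the first entry of the minimum in (5) prove (3). From now on assume $K\bar\rho\le10^{-4}$, which implies $3\gamma\le0.052$.

**The metric.** We claim that $P_t\succeq0.94H$ for all $t$. This holds for $t=0$. If it holds for $t$, then
$$A_j\preceq\tfrac32KH\preceq2KP_t,$$
so every honest report passes the test. Accepted reports are positive semidefinite, hence
$$P_{t+1}\succeq\bar A-\tfrac32K\bar\rho H\succeq0.94H .$$
Each accepted corrupted report is at most $2KP_t$. Therefore
$$P_{t+1}\preceq\bar A+2K\bar\rho P_t\preceq1.052H+2\cdot10^{-4}P_t .$$
Since $P_0\preceq\kappa H$ and $2^T\ge\kappa$, unrolling gives
$$0.94H\preceq P\preceq1.06H.\tag{6}$$

**The descent.** For later use, this part relies only on the weaker bounds $0.9H\preceq P\preceq1.1H$ and $\|c-\bar w\|\le92r$. Let $e_t=\|w_t-w^\star\|_P$. By Lemma 1, $e_0\le\sqrt{1.1}\,(92Rr+RD)\le E$.

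Let $z_j=P^{-1/2}A_j(a_j-w_t)$, and let $\bar z$ be their mean. We have $A_j\preceq2KP$ and $A_j\preceq R^2I$. Decompose
$$a_j-w_t=(a_j-w^\star_{i_j})+y_{i_j}+(\bar w-w_t).$$
Part (b) and Lemma 1 then give
$$\|z_j\|\le\sqrt{2K}(s+RD)+2K\big(\sqrt{1.1}RD+e_t\big)\le2K(2b+e_t).\tag{7}$$
Also $\|I-P^{-1/2}HP^{-1/2}\|\le1/9$, so (d) gives
$$\|P^{1/2}(w_t-w^\star)+\bar z\|\le\frac{e_t}4+7\gamma RD+\frac{3s}{\sqrt m}\le\frac{e_t}4+7\gamma b.\tag{8}$$

Set $\omega=7\gamma+30K\bar\rho<1/2$. We prove by induction that
$$e_t\le2\omega b+2^{-t}E .$$
If this holds for $t$, then $\|z_j\|\le\lambda_t$ by (7), so no honest message is clipped. The average in line 4 is therefore within $2\bar\rho\lambda_t$ of $\bar z$. Even if this distance were $5\bar\rho\lambda_t$, inequality (8) would give
$$e_{t+1}\le\frac{e_t}4+\omega b+\frac{2^{-t}E}4\le2\omega b+2^{-t-1}E.$$
This completes the induction.

Finally, $\omega^2\lesssim\rho^2K^2+K\ell/m$ and $4^{-T}\kappa\le1/m$. Hence
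$$\|w_T-w^\star\|^2\le\frac{e_T^2}{0.9\mu}\lesssim\Big(\rho^2K^2+\frac{K\ell}m\Big)\kappa D^2+\Big(\rho^2K+\frac\ell m\Big)\frac{s^2}\mu .$$
Here $\rho^2K\le\rho$. Substituting this bound and (4) into (5) proves (3). ∎

We now compare PRA with RFA on the three criteria used in [1].

(i) **Communication Efficiency.** Let $J=\log(2+\|w^{(0)}-\bar w\|/r)$, where $w^{(0)}$ is the initial model. PRA makes $O(T+J)$ oracle calls, some with $d\times d$ messages. A device drawn several times adds its messages before sending them. With $m=\tau=2^t$, the excess over the floor decays geometrically in $t$, using $O(t)$ calls.

(ii) **Privacy Preservation.** The server receives only averages. These include second moments and counts, so they reveal more than the averages used by RFA.

(iii) **Robustness.** The guarantee covers update poisoning at every $\rho<1/2$. If reports may be sent in the clear, the server can run lines 2–5 itself. The guarantee then holds against Byzantine devices after a single round.

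### 4.2 Extensions to PRA

Both extensions are proved in Appendix C.

**Matrix-free PRA: Reducing the Message Size.** Matrix–vector products suffice to implement the algorithm.

**Proposition 6.** *Under the hypotheses of Theorem 3, suppose $H_i\preceq LI$ for a known $L\le R^2$. A variant of PRA satisfies (3) with probability at least $1-3\delta$. It uses $O(K\sqrt{L/\mu}\,\ell^3+\ell J)$ secure averages and broadcasts, each of length at most $d$.*

Some queries of this variant give one device a large weight, so it conceals less than Algorithm 1.

**Filtered PRA: Reducing the Noise in High Dimension.** In (3), the noise caused by corruption is proportional to $d$. Filtering removes this factor.

**Proposition 7.** *There is a universal $c_0>0$ with the following property. Assume the hypotheses of Theorem 3 and $K\bar\rho\le c_0$. A server that sees the reports can compute in polynomial time, without knowing $\rho$, a point $w$ such that with probability at least $1-2\delta$,*
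$$\|w-w^\star\|^2\lesssim\Big(\rho^2K^2+\frac{K\ell}m\Big)\kappa D^2+\frac{K\sigma^2}{\mu\tau}\Big(\rho\ell+\frac{d+\ell^2}m\Big).$$

This floor is still optimal when $K\ge1+\rho$. For bounded $K$, the noise term matches the rate of [11] for identically distributed data, up to logarithms.

## 5 Lower Bound

**Theorem 8.** *Let $d\ge2$, $\kappa\ge4d$ and $1\le K\le\kappa$. Let $\rho<1/2$, with $\rho n$ a positive integer. For every algorithm, there are a population in $\mathcal P(K,D)$ and a static poisoning of the data on at most $\rho n$ devices such that*
$$\|\hat w-w^\star\|^2\ge\Phi D^2/C$$
*with probability at least $1/2$. This holds even if the algorithm knows $\rho$ and every device's possibly poisoned distribution exactly.*

Some condition on $\kappa/d$ is needed, because $\kappa=d$ forces $H_i=\mu I$ for all $i$. Theorems 3 and 8 together give four regimes.

| Covariance heterogeneity | Order of the minimax floor |
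|---|---|
| $K-1\le\rho/\sqrt\kappa$ | $\rho^2D^2$ |
| $\rho/\sqrt\kappa\le K-1\le\rho$ | $\kappa(K-1)^2D^2$ |
| $1+\rho\le K\le1/\rho$ | $\kappa\rho^2K^2D^2$ |
| $K\ge1/\rho$ | $\kappa D^2$ |

Taking $\rho=1/4$, $K=2$ and $\kappa\to\infty$ shows that no algorithm attains the floor in (1) with a universal constant.

*Proof of Theorem 8.* Suppose two populations in $\mathcal P(K,D)$ differ only on a set $\mathcal C$ of $\rho n$ devices, and their optima are at distance $\Delta$. Poisoning $\mathcal C$ makes the second population identical to the first. The output then has the same law in both cases. In one of them, its error is at least $\Delta/2$ with probability at least $1/2$. It therefore suffices to construct a pair with $\Delta=\rho D$ and a pair with $\Delta\gtrsim\min\{h,\rho K\}\sqrt\kappa D$.

Rescale so that $\mu=1$. Any $H_i\succeq I$ with trace at most $\kappa$ is realized by centered features of norm at most $R$. Indeed, take $\phi=\sum_k\varepsilon_k\sqrt{\nu_k}u_k$, where $(\nu_k,u_k)$ are the eigenpairs of $H_i$ and the $\varepsilon_k$ are independent uniform signs.

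We specify only the first two coordinates. On the remaining ones, covariances are the identity and optima are zero. Let $\Lambda=\kappa/8\ge1$ and $M=\operatorname{diag}(2,2\Lambda)$. Every covariance below is at least $I$ and has total trace at most $4\Lambda+d\le\kappa$.

**First pair, for any $K$.** All covariances equal $I$. In one population all optima are zero. In the other, the devices in $\mathcal C$ have optimum $De_1$. Then $\Delta=\rho D$.

**Second pair, for $K\le2$.** Let $u=(e_1+e_2)/\sqrt2$ and $t=\frac12\min\{1,(K-1)/\rho\}$. In both populations, the devices in $\mathcal C$ have covariance $M^{1/2}(I-tuu^\top)M^{1/2}$ and the others have covariance $M$. Then
$$H=M^{1/2}(I-\rho tuu^\top)M^{1/2},\qquad\Omega_X\le\frac1{1-\rho t}\le1+2\rho t\le K .$$
In the first population all optima are zero. In the second, the devices in $\mathcal C$ have optimum $De_2$, so
$$w^\star=\rho D\,M^{-1/2}(I-\beta uu^\top)M^{1/2}e_2,\qquad\beta=\frac{t(1-\rho)}{1-\rho t}\ge\frac t2 .$$
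The first coordinate of this vector is $-\rho\beta\sqrt\Lambda D/2$. Hence
$$\Delta\ge\tfrac18\min\{\rho,K-1\}\sqrt\Lambda D\ge\tfrac1{16}\min\{h,\rho K\}\sqrt\Lambda D .$$

**Second pair, for $K\ge2$.** Outside $\mathcal C$, place $\lfloor(n-\rho n)/2\rfloor$ devices of each type in (2). Since $n-\rho n\ge2$, together they form a fraction $\alpha\ge\frac23(1-\rho)\ge\frac13$ of all devices. Every other device has covariance $M$ and optimum zero. This population has $H=M$ and $w^\star=\frac14\alpha\sqrt\Lambda De_1$.

For the second population, change the covariance on $\mathcal C$ to $\operatorname{diag}(2+2x,2\Lambda)$, where $x=\min\{K-1,\Lambda\}\ge K/8$. In both populations $H_i\preceq KM\preceq KH$, so both lie in $\mathcal P(K,D)$. The vector $\sum_iH_iw_i^\star$ is unchanged, while $H$ becomes $\operatorname{diag}(2+2\rho x,2\Lambda)$. Thus $w^\star$ is divided by $1+\rho x$, and
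$$\Delta=\frac{\alpha\sqrt\Lambda D}4\cdot\frac{\rho x}{1+\rho x}\ge\frac{\sqrt\Lambda D}{192}\min\{1,\rho K\}.\qquad∎$$

## 6 Conclusion

We determined the minimax error floor of federated least squares in the model of [1], for every corruption level below one half. Secure averages suffice to attain it, and the corruption level need not be known. We claim optimality for the floor only. The exact finite-sample rate, the least communication needed to reach the floor, and the extension to non-quadratic losses are left open.

## Appendix A The Centering Routine: Convergence Analysis

*Proof of Proposition 2.* Call $x_j$ good if $\|x_j-o\|\le r$. For a unit vector $u$, every median of the numbers $u^\top x_j$ is within $r$ of $u^\top o$. We compute medians to accuracy $r$ from secure counts on a grid of spacing $r$. Such an approximate median is within $2r$ of $u^\top o$.

Let $v_0$ be the coordinatewise approximate median. Doubling and bisection from $v$, run in parallel on all coordinates, find it with $O(\log(2+\|v-o\|/r))$ calls. It satisfies $\|v_0-o\|\le\Delta_0:=2\sqrt d\,r$. If $d\le3$, we are done.

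Suppose $\|v_k-o\|\le\Delta_k$. Compute the mean $\bar x$ and covariance $\Sigma$ of the points within $\Delta_k+r$ of $v_k$. These include all good points. Let $U$ be spanned by three leading orthonormal eigenvectors of $\Sigma$. Define $v_{k+1}$ by approximate medians along these eigenvectors, and by $\bar x$ on $U^\perp$.

Let $\bar x_G$ be the mean of the good points, and let $p>1/2$ be their fraction among the retained points. If $p=1$, then $\bar x=\bar x_G$. Otherwise, for each unit $u\in U^\perp$, the variance decomposition gives
$$\frac p{1-p}\big(u^\top(\bar x-\bar x_G)\big)^2\le u^\top\Sigma u\le\frac{\operatorname{tr}\Sigma}4\le\frac{(\Delta_k+r)^2}4 .$$
In either case,
$$\|v_{k+1}-o\|\le2\sqrt3\,r+\frac{\Delta_k+r}2+r\le\frac{\Delta_k}2+5r=:\Delta_{k+1}.$$
Thus $\Delta_k\le10r+2^{-k}\Delta_0$, which is at most $11r$ after $\lceil\log_2(2\sqrt d)\rceil$ iterations.

Each median in an iteration lies within $\Delta_k+r=O(\sqrt d\,r)$ of the corresponding coordinate of $v_k$. One histogram of length $O(\sqrt d)$ locates it, so an iteration takes $O(1)$ calls. ∎

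## Appendix B Concentration of the Clean Reports

We use three standard inequalities.

- **Matrix Chernoff [19].** Let $X_1,\dots,X_N$ be independent, with $0\preceq X_k\preceq BI_d$ and $\frac1N\sum_k\mathbb EX_k=I$. For $0\le t\le1$, we have $\|\frac1N\sum_kX_k-I\|\le t$ except with probability $2de^{-Nt^2/(3B)}$.
- **Vector Hoeffding [20].** The average of $N$ independent centered vectors of norm at most $B$ has norm at most $B\sqrt{2\ell/N}$, except with probability $2e^{-\ell}$.
- **Gaussian norm [21].** A centered Gaussian vector with covariance at most $vI_d$ has squared norm at most $3v(d+\ell)$, except with probability $e^{-\ell}$.

*Proof of Lemma 5.* (a) The number $Z$ of corrupted draws is dominated by $\operatorname{Bin}(m,\rho)$. Hoeffding's inequality gives $\Pr(Z\ge m/2)\le e^{-\ell}$. Since $\mathbb Ee^Z\le e^{(e-1)\rho m}$, Markov's inequality gives $\Pr(Z\ge2\rho m+\ell)\le e^{-\ell}$.

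(b) Condition on the indices and whiten by $H_{i_j}$. Matrix Chernoff with $B=\kappa$, $N=\tau$ and $t=1/2$ gives the first claim. Conditional on features satisfying it, the vectors $a_j-w^\star_{i_j}$ are independent with laws $\mathcal N(0,\sigma^2A_j^{-1}/\tau)$. The Gaussian norm bound gives the second claim.

(c) Vector Hoeffding gives $\|\frac1m\sum_jy_{i_j}\|\le D\sqrt{2\ell/m}$. The average of the $a_j-w^\star_{i_j}$ is conditionally Gaussian with covariance at most $2\sigma^2I/(\mu m\tau)$. Its norm is therefore at most $s\sqrt{2/(\mu m)}$. Add the two bounds.

(d) Let $\bar H=\frac1m\sum_jH_{i_j}$. Matrix Chernoff with $B=K$ places $\bar H$ between $(1\pm\gamma)H$. Given the indices, apply it again to all $m\tau$ features with $B=\kappa$. This places $\bar A$ between $(1\pm\frac1{2\sqrt m})\bar H$. Since $\frac1{2\sqrt m}\le\gamma\le1$, the first claim follows.

The vector in the second claim is the sum of four terms. We bound each in the $H^{-1}$ norm.

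1. The term $\frac1m\sum_jH_{i_j}y_{i_j}-H(w^\star-\bar w)$ is a centered average, and $\|H_iy_i\|_{H^{-1}}\le\sqrt KRD$. Vector Hoeffding bounds it by $2\gamma RD$.
2. Given the indices, $\frac1m\sum_j(A_j-H_{i_j})y_{i_j}$ is an average of $m\tau$ independent centered vectors of norm at most $2\sqrt\kappa RD$. As $\tau\ge12\kappa\ell$, it is at most $\gamma RD$.
3. Given the features, $\frac1m\sum_jA_j(a_j-w^\star_{i_j})$ is Gaussian with covariance $\sigma^2\bar A/(m\tau)\preceq4\sigma^2H/(m\tau)$. It is at most $2s/\sqrt m$.
4. By Lemma 1, $(\bar A-H)(\bar w-w)$ is at most $3\gamma(RD+\|w-w^\star\|_H)$ for every $w$.

The total failure probability is at most $(3md+4d+10)e^{-\ell}\le\delta$. ∎

## Appendix C Proofs for the Extensions

### C.1 Matrix-free PRA

*Proof of Proposition 6.* A suitably scaled Gaussian matrix $\Gamma$ with $O(\ell)$ rows satisfies $\|x\|/2\le\|\Gamma x\|\le2\|x\|$ for a fixed $x$, except with probability $e^{-4\ell}$. We draw each such sketch after the vectors it acts on are fixed.

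**The center.** Apply Proposition 2 to the sketches $\Gamma\tilde a_j$, with radius $2r$. Let $c$ be the mean of those $\tilde a_j$ whose sketches lie within $24r$ of the result. All honest draws are kept, and every kept point is within $92r$ of $\bar w$. Thus (4) and (5) follow as before. Sending the sketched messages one number at a time takes $O(\ell^3+\ell J)$ calls.

Let $k=\lceil2\cdot10^4K\ell\rceil$. If $k>m$, return $c$. If $K\bar\rho>\frac12\cdot10^{-4}$, which includes the case $k>m$, then (4) and (5) already give (3). Assume otherwise.

**The metric.** Run line 3 on the first $k$ draws only. Lemma 5 applies to them with the same $\ell$, and $K(2\rho+\ell/k)\le10^{-4}$. A device withdraws unless $0\preceq\tilde A_j\preceq\frac32LI$. No honest device withdraws, and every remaining device passes the test at $t=0$.

For $t\ge1$, the test asks whether $N_j=2KP_t-\tilde A_j$ is positive semidefinite. A product $N_jv$ is a weighted sum of local products, so it costs one secure average. If $P_t\succeq0.94H$ and draw $j$ is honest, the spectrum of $N_j$ lies in $[0.3K\mu,3KL]$.

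A shifted Chebyshev polynomial $q$ of degree $O(\sqrt{L/\mu}\,\ell)$ has $|q|\le1$ on this interval and $|q|\ge e^{4\ell}$ on $(-\infty,0]$. Draw a fresh standard Gaussian vector $g$, and accept $j$ if $\|q(N_j)g\|\le\|g\|$.

Honest draws are always accepted. If $N_j$ has a negative eigenvalue with unit eigenvector $u$, acceptance requires $|u^\top g|\le e^{-4\ell}\|g\|$. This has probability at most $\sqrt d\,e^{-4\ell}$. The proof of (6) needs only that honest reports are accepted and that accepted reports satisfy the test, so (6) holds. The cost is $O(kT\sqrt{L/\mu}\,\ell)=O(K\sqrt{L/\mu}\,\ell^3)$ calls.

**The descent.** There is a polynomial $p$ of degree $O(\sqrt{L/\mu}\,\ell)$ with $|\sqrt x\,p(x)-1|\le0.01$ on $[0.9\mu,1.5L]$. Indeed, a function analytic and bounded by $B$ inside a Bernstein ellipse of parameter $\varrho$ has degree-$N$ approximation error at most $2B\varrho^{-N}/(\varrho-1)$ [22, Theorem 8.2]. Apply this to $x^{-1/2}$ and the ellipse through $0.45\mu$, for which $\varrho-1\gtrsim\sqrt{\mu/L}$.

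Set $W=p(P)$. By (6), $0.9H\preceq W^{-2}\preceq1.1H$, so we may use $W^{-2}$ in place of $P$. At step $t$, the server draws a fresh $\Gamma$, computes $\Gamma W$ through products with $P$, and broadcasts it. Draw $j$ forms $g_j=\tilde A_j(\tilde a_j-w_t)$. It sends $g_j$ if $\|\Gamma Wg_j\|\le2\lambda_t$, and zero otherwise. The server adds $W^2$ times the average to $w_t$.

Under the induction hypothesis of the main proof, honest messages are unchanged. Every accepted message has $\|Wg_j\|\le4\lambda_t$. The aggregation error is therefore at most $5\bar\rho\lambda_t$, which that proof allows. This stage costs $O(\sqrt{L/\mu}\,\ell^3)$ calls.

The sketches and tests together fail with probability at most $2m(T+1)\sqrt d\,e^{-4\ell}\le\delta$. The two uses of Lemma 5 add $2\delta$. ∎

### C.2 Filtered PRA

The following filter handles a bounded signal and a spectrally bounded noise at once.

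**Lemma 9.** *Let $z_j=x_j+\xi_j$ for $j\in[m]$. Suppose $\|x_j\|\le\lambda$ and*
$$\sum_{j\in S}\xi_j\xi_j^\top\preceq v(d+\ell|S|)I\quad\text{for all }S\subseteq[m].\tag{9}$$
*Let $\tilde z_j=z_j$ outside a set $\mathcal B$ of size at most $\varepsilon m$, where $0<\varepsilon\le1$. Given the $\tilde z_j$ and $\lambda,v,\ell$, one can compute in polynomial time a vector within $C(\varepsilon\lambda+\sqrt{v(\varepsilon\ell+d/m)})$ of $\bar z$.*

*Proof.* Start with weights $\beta_j=1$. Let $\Pi_k$ project onto $k$ leading eigenvectors of $Q=\frac1m\sum_j\beta_j\tilde z_j\tilde z_j^\top$. Define the scores
$$t_{jk}=\big(\|\Pi_k\tilde z_j\|^2-2\lambda^2-2kv\ell\big)_+ .$$
For $j\notin\mathcal B$, we have $t_{jk}\le2(\|\Pi_k\xi_j\|^2-kv\ell)_+$. Applying (9) to the indices where the right side is positive gives $\sum_{j\notin\mathcal B}t_{jk}\le2kvd$.

While some $k\le d$ has $\sum_j\beta_jt_{jk}>4kvd$, multiply each positive weight by $1-t_{jk}/\max_{i:\beta_i>0}t_{ik}$, and recompute $Q$ and the scores. Each pass sets a weight to zero and removes at least as much weight from $\mathcal B$ as from its complement. So the loop stops within $m$ passes, with $\sum_{j\notin\mathcal B}(1-\beta_j)\le\varepsilon m$. Output $\frac1m\sum_j\beta_j\tilde z_j$.

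The error is $g-\frac1m\sum_j\theta_jz_j$, where $g=\frac1m\sum_{j\in\mathcal B}\beta_j\tilde z_j$, $\theta_j\in[0,1]$ and $\sum_j\theta_j\le2\varepsilon m$. By (9), the second term has norm at most $2\varepsilon\lambda+\sqrt{2\varepsilon v(\ell+d/m)}$.

To bound $g$, take $k=\min\{d,\lceil1/\varepsilon\rceil\}\le2/\varepsilon$. The stopping rule and Cauchy–Schwarz give
$$\|\Pi_kg\|\le\varepsilon\sqrt{2\lambda^2+2kv\ell}+\sqrt{4\varepsilon kvd/m}.$$
If $k<d$, the $(k+1)$-st eigenvalue of $Q$ is at most $\operatorname{tr}(\Pi_kQ)/k$. Cauchy–Schwarz and the stopping rule then give
$$\|(I-\Pi_k)g\|^2\le\varepsilon\operatorname{tr}(\Pi_kQ)/k\le\varepsilon\big(2\varepsilon\lambda^2+2v\ell+4vd/m\big).$$
Adding these bounds proves the lemma. ∎

*Proof of Proposition 7.* Run lines 1–3 of Algorithm 1, so that (6) holds. Split $z_j=x_j+\xi_j$, with $\xi_j=P^{-1/2}A_j(a_j-w_{i_j}^\star)$. As in (7), $\|x_j\|\le2K(2RD+e_t)$.

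We first verify (9). Given features satisfying the matrix bounds in Lemma 5(b), the vectors $H^{-1/2}A_j(a_j-w^\star_{i_j})$ are independent Gaussians with covariance at most $v_0I$, where $v_0=3K\sigma^2/(2\tau)$. Let $\Xi_S$ have these vectors as columns for $j\in S$. Each bilinear form of $\Xi_S$ in unit vectors is Gaussian with variance at most $v_0$.

Use $\frac14$-nets of sizes $9^d$ and $9^{|S|}$. They give $\|\Xi_S\|^2\le Cv_0(d+\ell|S|)$, except with probability $e^{-2\ell|S|}$. These probabilities sum to at most $\delta$ over nonempty $S$. Since $\|P^{-1/2}H^{1/2}\|\le2$, condition (9) holds with $v=CK\sigma^2/\tau$.

Now replace the clipped average in line 4 by the estimate of Lemma 9 with $\lambda=\lambda_t$. In the definition of $\lambda_t$, replace $b$ by
$$b'=RD+C_1\sigma\sqrt{(\ell+Kd/m)/\tau}.$$
Suppose $e_t\le b'+2^{-t}E$. For $c_0$ small, the first inequality of (8) and Lemma 9 with $\varepsilon=\bar\rho$ give
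$$e_{t+1}\le\frac{e_t}4+\eta+\frac{2^{-t}E}4,\qquad\eta=C\Big(\gamma RD+K\bar\rho\,b'+\sigma\sqrt{K(\bar\rho\ell+d/m)/\tau}\Big).$$
Choose the universal constant $C_1$ large and $c_0$ small, so that $2\eta\le b'$. Induction then gives $e_T\le2\eta+2^{-T}E$. Since $K\bar\rho\le1$,
$$\eta^2\lesssim\Big(\rho^2K^2+\frac{K\ell}m\Big)R^2D^2+\frac{K\sigma^2}\tau\Big(\bar\rho\ell+\frac dm\Big).$$
Return $w=w_T$. The claim follows from $\|w-w^\star\|^2\le e_T^2/(0.9\mu)$ and $4^{-T}E^2/\mu\lesssim r^2/m$. ∎
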